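\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\Cp}{Cap}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\numberwithin{equation}{section}

\title{A Wiener test, uniform in bandwidth, for the increments of the
uniform quantile process at an interior point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $t\in(0,1)$ and let $S_{n,m}$ be the spacing of order $m$ at the
$t$-quantile of the first $n$ terms of an i.i.d.\ uniform sequence. We give a
necessary and sufficient condition for $S_{n,m}$ to cross infinitely often an
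arbitrary deterministic boundary, upper or lower, indexed by $n$ and by
$1\le m\le n\min(t,1-t)/100$. The criterion is a series of Riesz capacities of
order $1/2$ of sets of sample sizes. For regular boundaries it reduces to an
explicit series. We deduce second order strong laws for spacings of fixed
order, and an exact uniform in bandwidth law of the iterated logarithm over
regular ranges in which $m/\log n\to\infty$.
\end{abstract}

\section{Introduction}

Consider independent random variables $U_1,U_2,\ldots$, uniform on $[0,1]$.
Write $U_{1:n}<\dots<U_{n:n}$ for the order statistics of the first $n$ of
them and $F_n$ for their empirical distribution function, and put
$\alpha_n(t):=\sqrt n(F_n(t)-t)$ and
$\beta_n(t):=\sqrt n(U_{\lceil nt\rceil:n}-t)$, with $U_{0:n}:=0$. The local
empirical and quantile processes at a point $t$, with bandwidth $h$, are
\[
\DD_{n,h,t}(s):=\alpha_n(t+hs)-\alpha_n(t),\qquad
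\DD'_{n,h,t}(s):=\beta_n(t+hs)-\beta_n(t),\qquad s\in[0,1].
\]
For $h=m/n$ we have
\begin{equation}\label{link}
\DD'_{n,h,t}(1)=\sqrt n\,(S_{n,m}-h),\qquad
S_{n,m}=U_{\lceil nt\rceil+m:n}-U_{\lceil nt\rceil:n}.
\end{equation}
Such spacings underlie the estimators of Siddiqui (1960) and of Bloch and
Gastwirth (1968), which serve to studentize a sample quantile.

Write $\log_2n:=\log\log n$ and $\log_+x:=\max(0,\log x)$. Mason (1988) proved
that the almost sure cluster set of $\DD_{n,h_n,t}/(2h_n\log_2n)^{1/2}$ is the
Strassen ball $\mathcal S$ when $h_n\downarrow0$, $nh_n\uparrow\infty$ and
$nh_n/\log_2n\to\infty$. Einmahl and Mason (1988) obtained the same law for
$\DD'$ at $t=0$. Varron (2012) asked what happens when $h$ runs over a whole
interval $[\fh_n,h_n]$. He showed that the normalized $\DD_{n,h,t}$ approach
$\sqrt2\,\mathcal S$ uniformly in $h$, and he derived uniform bounds for $\DD'$,
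again at $t=0$ only.

At an interior point the quantile process behaves differently, because the
window is attached to a sample quantile, which wanders over a region of width
$n^{-1/2}$. Deheuvels (1997) proved a functional law for one sequence $h_n$,
under regularity conditions that include $nh_n/\log n\to\infty$. In that law
$\log_2n$ is replaced by $\log_+(1/(h_n\sqrt n))+\log_2n$. This is a first order
result, and we know of no upper or lower class test at an interior point, even
for one bandwidth. Such tests are classical for extreme order statistics
(Kiefer (1972), Robbins and Siegmund (1972)) and for the smallest spacing of
the whole sample (Devroye (1982)). Viallon (2007) gave uniform in bandwidth laws
for quantile increments whose location ranges over an interval, and Nagaraja
\textit{et al.} (2015) described the limit distributions of the spacings around
an order statistic.

We shall answer the following question. Fix $t\in(0,1)$ and arbitrary numbers
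$x_{n,m}$, where $m$ goes from $1$ to a small multiple of $n$. When does
\[
S_{n,m}\ge x_{n,m}\qquad(\text{resp. }S_{n,m}\le x_{n,m})
\]
hold for infinitely many pairs $(n,m)$? Nothing is assumed on the boundary, so
that single bandwidths, ranges of bandwidths and arbitrary subsequences of
sample sizes are all included. The answer has the form of Wiener's test in
potential theory. It concerns the increments (\ref{link}); we do not study
functional cluster sets.

The results are stated in \S\ref{main} and proved in \S\ref{p1}, \S\ref{p2} and
\S\ref{p3}.

\section{Main results}\label{main}

Fix $t\in(0,1)$ and $\gamma\in[0,1]$, and put $\delta:=\min(t,1-t)/100$. A
\emph{pair} $(n,m)$ always consists of integers with $1\le m\le\delta n$. We set
\[
S_{n,m}:=U_{k+m:n}-U_{k:n},\qquad k=k_{n,m}:=\lceil nt-\gamma m\rceil .
\]
The choice $\gamma=0$ gives (\ref{link}), and $\gamma=1/2$ gives symmetric
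spacings. The law of $S_{n,m}$ is $\mathrm{Beta}(m,n+1-m)$. The symbol $\pm$
stands for one fixed sign, $+$ for large spacings and $-$ for small ones. For
$m,\ell\ge1$ define
\begin{equation}\label{scales}
L(m,\ell):=\max(1,m/\ell),\qquad
w(m,\ell):=\begin{cases}\ell&\text{for the sign }+,\\
\min(m,\ell)&\text{for the sign }-.\end{cases}
\end{equation}
For a finite set $E$ of integers and $L\ge1$, put
\[
\kappa_L(s):=\frac{L}{L+\sqrt{|s|}},\qquad
\Cp_L(E):=\Big(\min_\mu\sum_{n,n'\in E}\kappa_L(n-n')\mu(n)\mu(n')\Big)^{-1},
\]
where $\mu$ runs over the probability measures on $E$, and
$\Cp_L(\emptyset):=0$.

These quantities have a simple meaning. A spacing that is exceptional at
probability level $e^{-\ell}$ survives about $n/w$ further observations, and it
stays exceptional when its ends are moved by about $L$ ranks. Meanwhile its rank,
counted from $nt$, moves like a random walk. After $s$ steps it is back within
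$L$ ranks with probability of order $\kappa_L(s)$.

A \emph{triple} $a=(n,m,i)$ is a pair together with an integer $i\ge1$. We
attach to it the event
\[
A_a:=\{\pm(S_{n,m}-x_a)\ge0\},\qquad\text{with $x_a$ defined by }\PP(A_a)=e^{-i}.
\]
A \emph{block} is a set $[\bar n,2\bar n)\times[\bar m,2\bar m)\times\{i\}$, where
$\bar n,\bar m\in\{1,2,4,\ldots\}$. Its parameters are $w:=w(\bar m,i)$,
$L:=L(\bar m,i)$ and $v:=\min(\bar m,i)$, so that $\bar m/L=v\le w$. We divide it
into \emph{cells} by cutting $[\bar n,2\bar n)$ into $w$ equal intervals and
$[\bar m,2\bar m)$ into $v$ intervals of length $L$. For a set $\BB$ of triples
we define
\begin{equation}\label{Sigma}
\Sigma(\BB):=\sum_{\text{cells }\Gamma}e^{-i}\,
\Cp_L\big(\{n:\ (n,m,i)\in\BB\cap\Gamma\text{ for some }m\}\big),
\end{equation}
where $i$ and $L$ are those of $\Gamma$. Our first result says that
$\Sigma(\BB)$ gives the order of the crossing probability.

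\begin{theo}\label{T1}
There are constants $c,C>0$ and an integer $i_0$, depending only on $t$, with the
following property. If all the triples of $\BB$ satisfy $i_0\le i\le4\log n$,
then
\[
c\min\big(1,\Sigma(\BB)\big)\le\PP\Big(\bigcup_{a\in\BB}A_a\Big)\le C\,\Sigma(\BB).
\]
\end{theo}

Theorem \ref{T1} is proved in \S\ref{p1}. The restriction on $i$ disappears in
almost sure statements, and we obtain the following test, proved in \S\ref{p2}.

\begin{theo}\label{T2}
Let $x_{n,m}\in[-\infty,\infty]$, $1\le m\le\delta n$, be arbitrary. Put
\[
A_{n,m}:=\{\pm(S_{n,m}-x_{n,m})\ge0\},\qquad p_{n,m}:=\PP(A_{n,m}),
\]
and $\BB:=\{(n,m,i):e^{-i}\le p_{n,m}\}$. The probability that infinitely many
$A_{n,m}$ occur is $0$ if $\Sigma(\BB)<\infty$, and is $1$ if
$\Sigma(\BB)=\infty$.
\end{theo}

\noindent\textbf{Remark}: The capacity of order $1/2$ also governs the returns of
a random walk along a given set of times (see Benjamini \textit{et al.} (1995)),
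and our upper bound adapts the hitting time argument of that paper. The
difficulty here is that the walk and the spacings that it visits come from the
same observations, and that both change with $n$.

\medskip
For regular boundaries the capacities can be evaluated. Let
$1\le\fm_n\le m_n\le\delta n$ be integers, defined for large $n$, and put
$\Delta_n:=m_n-\fm_n+1$. We call this range \emph{regular} if
$\fm_n=\lceil n\fh_n\rceil$ and $m_n=\lceil nh_n\rceil$, where $\fh_n\le h_n$ are
nonincreasing and $n\fh_n$, $nh_n$ are nondecreasing.

\begin{theo}\label{T3}
Consider events $A_{n,m}$ as in Theorem \ref{T2}, for $\fm_n\le m\le m_n$, with
$p_{n,m}>0$. Form the series
\begin{equation}\label{series}
\sum_n\ \sum_{m=\fm_n}^{m_n}\frac{p_{n,m}}{\min(L,\Delta_n)}
\Big(\frac wn+\frac{\sqrt w}{L\sqrt n}\Big),
\end{equation}
where $L,w$ are given by (\ref{scales}) with $\ell=\max(1,\log(1/p_{n,m}))$.
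\begin{enumerate}
\item If (\ref{series}) diverges, infinitely many $A_{n,m}$ occur almost surely.
\item Assume that the range is regular, and that $p_{n,m}/p_{n',m'}$ is bounded
over the pairs of the range with $n/n',m/m'\in[1/4,4]$. If (\ref{series})
converges, only finitely many $A_{n,m}$ occur almost surely.
\end{enumerate}
\end{theo}

Theorem \ref{T3} and the next corollary are proved in \S\ref{p3}. Put
$Z_{n,m}:=(nS_{n,m}-m)/\sqrt{m(1-m/n)}$ and $\Lambda_n:=\log(h_n/\fh_n)$. For
$\gamma=0$ and $h=m/n$ we have $Z_{n,m}=\DD'_{n,h,t}(1)/\sqrt{h(1-h)}$.

\begin{coro}\label{C}
Each of the following assertions holds almost surely.
\begin{enumerate}
\item For fixed $m$,
\[
\limsup_{n\to\infty}\frac{nS_{n,m}-\frac12\log n}{\log_2n}=m+\frac12 .
\]
If $0<y_n\le1$ and $y_n/y_{n'}$ is bounded for $n/n'\in[1/2,2]$, then
$nS_{n,m}\le y_n$ infinitely often if and only if $\sum y_n^m/\sqrt n=\infty$.

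\item Take a regular range with $n\fh_n/(\log n)^3\to\infty$, and $\phi_n\ge1$
such that $\phi_n^2-\phi_{n'}^2$ is bounded for $n/n'\in[1/2,2]$. Then
$\max_{\fm_n\le m\le m_n}\pm Z_{n,m}\ge\phi_n$ infinitely often if and only if
\[
\sum_n\frac{\phi_n}{n}e^{-\phi_n^2/2}\Big[1+\phi_n^2\Lambda_n+
\frac{\phi_n\big(1+\phi_n^2\min(1,\Lambda_n)\big)}{\fh_n\sqrt n}\Big]=\infty .
\]

\item Take a regular range with $n\fh_n/\log n\to\infty$, and put
$\lambda_{n,m}:=\log_+(\sqrt n/m)+\log_2n+\log(1+\Lambda_n)$. Then
\[
\limsup_{n\to\infty}\ \max_{\fm_n\le m\le m_n}
\frac{\pm Z_{n,m}}{\sqrt{2\lambda_{n,m}}}=1 .
\]

\item For every infinite set $E$ of positive integers,
\[
\limsup_{n\to\infty,\ n\in E}\frac{nS_{n,1}}{\log n}=
\limsup_{j\to\infty}\frac{\log\Cp_1\big(E\cap[2^j,2^{j+1})\big)}{j\log 2}.
\]

\item If $m_n\le\delta n$ is nondecreasing, then $nS_{n,m_n}/m_n\to1$ if and only
if $m_n/\log n\to\infty$.
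\end{enumerate}
\end{coro}

\noindent\textbf{Remark}: By assertion 4, capacity matters already at first
order. Let $0<b<1$ and let $E$ have about $2^{bj}$ points in $[2^j,2^{j+1})$. The
constant is $b/2$ if these points are consecutive, and $\min(b,1/2)$ if they are
evenly spread.

\medskip
\noindent\textbf{Remark}: Take $\fh_n=n^{-b}$ and $h_n=n^{-b'}$ with
$0<b'<b<1/2$ in assertion 3. Then $\lambda_{n,m}\sim2\log_2n$. By Kiefer (1970),
$\sup|\alpha_n+\beta_n|=O(n^{-1/4}\log n)$ almost surely, so the conclusion
carries over to $\DD_{n,h,t}(1)$. As $|g(1)|\le1$ on $\mathcal S$, the factor
$\sqrt2$ in Varron's theorem cannot be lowered, a point that he left open. For
the empirical process this effect goes back to Cs\'aki (1977).

\section{Proof of Theorem \ref{T1}}\label{p1}

After some preliminaries, we prove the upper bound in \S\ref{upper} by running
time backwards. In \S\ref{two} we estimate the probability that two events
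occur together, and \S\ref{lower} deduces the lower bound.

A triple is \emph{admissible} if $i_0\le i\le4\log n$. The letters $w,L,v$
refer to its block. Constants $c,C$, and those hidden in $\asymp$ and
$O(\cdot)$, depend only on $t$. The integer $i_0$ is chosen last and large,
which also forces $n$ to be large.

\subsection{Preliminaries}

\begin{lem}\label{cap}
$\Cp_L(E)$ is nondecreasing and subadditive in $E$, nonincreasing in $L$, and at
most $|E|$. If $E\neq\emptyset$ has diameter at most $\tau$, then
\begin{equation}\label{capint}
c\big(1+\sqrt{|E|}/L\big)\le\Cp_L(E)\le1+\sqrt\tau/L .
\end{equation}
There is a measure $\nu$ on $E$, of mass $\Cp_L(E)$, such that
$\sum_{n'}\kappa_L(n-n')\nu(n')\le2$ for every integer $n$.
\end{lem}

\begin{proof}
Monotonicity is clear. A probability measure that gives masses $s$ and $1-s$ to
disjoint sets $E,E'$ has energy at least
$s^2/\Cp_L(E)+(1-s)^2/\Cp_L(E')\ge1/(\Cp_L(E)+\Cp_L(E'))$. This gives
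subadditivity, and points have capacity one. The uniform measure has energy at
most $\min(1,5L/\sqrt{|E|})$, and every probability measure has energy at least
$\kappa_L(\tau)$, whence (\ref{capint}).

Let $\nu$ be $\Cp_L(E)$ times a minimizing measure. By the first order
condition, its potential equals $1$ on its support. Since $\kappa_L(s)$ decreases
in $|s|$, the potential at any $n$ is at most the sum of its values at the
nearest points of the support on either side.
\end{proof}

Let $e_1,e_2,\ldots$ be independent standard exponentials and
$T_l:=e_1+\dots+e_l$. The $N$ elementary spacings of $N-1$ uniform points are
distributed as $D=(e_j/T_N)_{j\le N}$, and $D$ is independent of $T_N$. Hence
$NT_l/T_N=\EE(T_l\mid D)$, and for every convex $\Phi$,
\begin{equation}\label{jensen}
\EE\,\Phi\big((NT_l/T_N)_{l\le N}\big)\le\EE\,\Phi\big((T_l)_{l\le N}\big).
\end{equation}

\begin{lem}\label{beta}
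Let $1\le m\le N/10$, $h:=m/N$, and let $S$ have the law $\mathrm{Beta}(m,N-m)$.
For $0<\theta<1/h$, let $G(\theta)$ be $\PP(S\ge\theta h)$ if $\theta>1$ and
$\PP(S\le\theta h)$ if $\theta<1$. Put
\[
\Psi(\theta):=m\int_1^\theta\frac{s-1}{s(1-hs)}\,ds .
\]
Then
\begin{equation}\label{tails}
G(\theta)\le\frac{Ce^{-\Psi(\theta)}}{\sqrt m|\theta-1|},\qquad\text{and}\qquad
G(\theta)\ge\frac{ce^{-\Psi(\theta)}}{1+\sqrt m|\theta-1|}\quad\text{if }
|\theta-1|\le\tfrac12 .
\end{equation}
For an admissible triple $a$, the number $\theta_a:=(n+1)x_a/m$ satisfies
\begin{equation}\label{theta}
\pm(\theta_a-1)>0,\qquad m(\sqrt{\theta_a}-1)^2\asymp w,\qquad
(n+1)x_a\le2m+Cw\le n/2 .
\end{equation}
\end{lem}

\begin{proof}
By Stirling's formula, the density of $S/h$ at $s$ is of order
\[
\frac{\sqrt m\,e^{-\Psi(s)}}{s(1-hs)}=\frac{|\Psi'(s)|e^{-\Psi(s)}}{\sqrt m|s-1|}.
\]
Integration gives the upper bound. For the lower bound, integrate over an
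interval of length $1/(4\sqrt m+4m|\theta-1|)$ beyond $\theta$, on which $\Psi$
varies by $O(1)$.

Now take $N=n+1$, $\theta=\theta_a$ and $H:=m(\sqrt\theta-1)^2$. By
(\ref{tails}) each side of the mean has mass at least $c$, which gives the sign
of $\theta-1$. As $\Psi(\theta)\ge m(\theta-1-\log\theta)\ge H$, we have
$e^{-i}\le Ce^{-H}/\sqrt H$, hence $H\le Ci$. Also $H\le m$ if $\theta<1$. Thus
$H\le Cw$, and the last claim follows from $m\theta\le2m+2H$.

It remains to see that $H\ge cw$. If $|\theta-1|\le1/2$, then (\ref{tails}) gives
$i\le C(1+H)$, and $i\ge i_0$. If $\theta<1/2$, then $H\ge cm$. If $\theta>3/2$,
then $e^{-i}\ge(1-x_a)^n\ge e^{-2m\theta}$, so that $i\le CH$.
\end{proof}

\subsection{The upper bound}\label{upper}

By the union bound, we may assume that $\BB$ lies in one cell. Let $E$ be its set
of sample sizes, and let $\mathcal G_n$ be the $\sigma$-algebra generated by
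$U_{1:n},\ldots,U_{n:n},U_{n+1},U_{n+2},\ldots$

\begin{lem}\label{back}
There are events $A^*_{n'}$, $n'\in E$, such that $\PP(A^*_{n'})\le Ce^{-i}$ and
\[
\PP(A^*_{n'}\mid\mathcal G_n)\ge c\,\kappa_L(n-n')\quad\text{on }A_a,
\]
for all $a=(n,m,i)\in\BB$ with $n\ge n'$.
\end{lem}

\begin{proof}
Fix an order $m_0$ that occurs in $\BB$. Put $k:=k_{n,m}$,
$k_0:=\lceil n't-\gamma m_0\rceil$ and $r:=n-n'$, so that
$r\le\min(n/2,\bar n/w)$. Given $\mathcal G_n$, the sample of size $n'$ is obtained
by deleting $r$ points at random. Let $V$ count the deletions among
$U_{k:n},\ldots,U_{k+m:n}$, and $W$ those among the $k-1$ points on their left.

The variable $V$ is hypergeometric, with mean $\bar V=(m+1)r/n\le2L$ and variance
at most $2L$. Given $V$, the variable $W$ is hypergeometric, with variance at most
$r$ and mean
\[
\frac{r(k-1)}n-(V-\bar V)\frac{k-1}{n-m-1}=rt+O(L+V).
\]
A hypergeometric law is unimodal, with a mode within $1$ of its mean. By
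Chebyshev's inequality, it therefore gives mass at least $c\kappa_L(r)$ to the
points within $L$ of this mode. So, on $\{V\le4L\}$,
\begin{equation}\label{return}
\PP\big(|k-W-k_0|\le CL\mid V,\mathcal G_n\big)\ge c\,\kappa_L(r).
\end{equation}
In the smaller sample, the spacing of order $m-V$ starting at rank $k-W$ is at
most $S_{n,m}$, with equality if $V=0$. The spacing of order $m-V+2$ starting at
rank $k-W-1$ is at least $S_{n,m}$. We distinguish two cases, according to a
constant $L_0$ that is fixed in the second one.

\emph{Case 1: $L\le L_0$.} Here $\PP(V=0)\ge e^{-C\bar V}\ge c$. Only boundedly many
orders $m$ occur in $\BB$. For each of them, let $x_m$ be the threshold $x_a$,
among the triples of $\BB$ of order $m$, for which $\pm x_a$ is least. Let
$A^*_{n'}$ be the union of the events
$\{\pm(U_{j+m:n'}-U_{j:n'}-x_m)\ge0\}$ over these $m$ and over $|j-k_0|\le CL$.
The conditional bound follows from (\ref{return}).

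A spacing of order $m$ in a sample of size $n$ is at most $x$ with probability
$\PP(\mathrm{Bin}(n,x)\ge m)$. When $n$ increases by one, this probability is
multiplied by a factor in $[1,(n+1)/(n+1-m)]$, and its complement by a factor in
$[1-x,1]$. We have $m\le2L_0w$, hence $x_m\le Cw/\bar n$ by (\ref{theta}). Over
the $\bar n/w$ steps of the cell, both probabilities thus change by a bounded
factor. So $\PP(A^*_{n'})\le Ce^{-i}$.

\emph{Case 2: $L>L_0$.} Now $w=i$ and $L=\bar m/i$, and the constants below do not
depend on $L_0$. Let $\theta$ be the number $\theta_a$, $a\in\BB$, closest to $1$.
By (\ref{theta}), $|\theta-1|\asymp L^{-1/2}$, and $|\theta-1|\le1/4$ if $L_0$ is
large. With probability at least $1/2$ we have $|V-\bar V|\le2\sqrt L$, and then
\[
m-V=m(n'+1)/(n+1)+O(\sqrt L).
\]
Let $A^*_{n'}$ be the event that the sample of size $n'$ has a spacing $S$, of
some order $M$, whose ends are within $K:=\lceil C_1L\rceil$ of the ranks $k_0$
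and $k_0+m_0$, and which satisfies
\[
\pm\big((n'+1)S-\theta M\big)\ge-C_1\sqrt L .
\]
For $C_1$ large, the conditional bound follows from (\ref{return}). For $i_0$
large, $K\le m_0/8$.

Let $S^*$ be the spacing between the ranks $k_0-K$ and $k_0+m_0+K$. Its order is
$M^*:=m_0+2K$. Put $\Theta:=(n'+1)S^*/M^*$. We claim that
\begin{equation}\label{shift}
\PP\big(\pm(\Theta-\theta)\ge-y/m_0\big)\le Ce^{-i}e^{Cy/\sqrt L},\qquad y\ge0 .
\end{equation}
If $y/m_0\ge|\theta-1|/2$, then $y/\sqrt L\ge ci$ and there is nothing to prove.
Otherwise, let $\Psi^*$ and $\Psi$ be the functions of Lemma \ref{beta} for $S^*$
and for the triple that defines $\theta$. Their parameters agree up to factors
$1+O(1/i)$, and $\Psi(\theta)\asymp i$. Hence
\[
\Psi^*(\theta\mp y/m_0)\ge\Psi^*(\theta)-C|\theta-1|y\ge\Psi(\theta)-C-Cy/\sqrt L,
\]
and the two bounds in (\ref{tails}) give (\ref{shift}).

Let $B_l$ and $B'_l$ be the fractions of $S^*$ taken by its first and its last $l$
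elementary spacings. They are independent of $S^*$. Put
\[
\zeta:=\max_{l\le2K}|M^*B_l-l|+\max_{l\le2K}|M^*B'_l-l| .
\]
Each spacing in the definition of $A^*_{n'}$ satisfies
$|(n'+1)S-\Theta M|\le\Theta\zeta$. So $A^*_{n'}$ implies that
$\pm(\Theta-\theta)\ge-C(\zeta+\sqrt L)/m_0$, unless $\zeta>m_0/4$, in which case
$\zeta/\sqrt L\ge i/4$. By (\ref{shift}),
\[
\PP(A^*_{n'})\le Ce^{-i}\,\EE e^{C_2\zeta/\sqrt L}.
\]
The Cauchy--Schwarz inequality, (\ref{jensen}) and Doob's inequality give, for
$0\le\lambda\le1/2$,
\[
\EE e^{\lambda\zeta/2}\le\EE\exp\Big(\lambda\max_{l\le2K}|T_l-l|\Big)
\le8e^{2K\lambda^2}.
\]
We take $L_0\ge16C_2^2$ and $\lambda=2C_2/\sqrt L$, and the lemma follows.
\end{proof}

For $n\in E$, let $\mu(n)$ be the probability that $n$ is the largest sample size
at which an event $A_a$, $a\in\BB$, occurs. This is the probability of an event
of $\mathcal G_n$. So Lemma \ref{back} gives, for $n'\in E$,
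\[
\sum_{n\ge n'}\mu(n)\kappa_L(n-n')\le C\,\PP(A^*_{n'})\le Ce^{-i}.
\]
Multiply by $\mu(n')$ and sum. The energy of $\mu$ is then at most
$Ce^{-i}\mu(E)$, while it is at least $\mu(E)^2/\Cp_L(E)$. Hence
$\PP(\bigcup A_a)=\mu(E)\le Ce^{-i}\Cp_L(E)$, which is the upper bound.

\subsection{The joint probability of two events}\label{two}

We use two standard results. The first is Gaussian hypercontractivity (see
Janson (1997), Chapter 5). The second follows from the decomposition of
Hoeffding (1948).

\begin{fact}\label{hyp}
A polynomial $X$ of degree at most $2l$ in independent Gaussian variables
satisfies $\|X\|_4\le3^l\|X\|_2$.
\end{fact}

\begin{fact}\label{hoef}
If $X$ is a square integrable symmetric function of $U_1,\ldots,U_{n'}$ and
$n\le n'$, then
$\mathrm{Var}\,\EE(X\mid U_1,\ldots,U_n)\le(n/n')\mathrm{Var}\,X$.
\end{fact}

We begin with two spacings of the same sample. The proof combines a diagonal
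expansion in the manner of Lancaster (1958) with the idea, due to Kahn
\textit{et al.} (1988), that a rare event has little weight on low degrees.

\begin{lem}\label{same}
Let $D_1,\ldots,D_N$ be the elementary spacings of $N-1$ uniform points, and
$D_I:=\sum_{j\in I}D_j$. Let $I,I'$ have sizes $M,m'\in[1,N/10]$. Let
$A=\{\pm(D_I-x)\ge0\}$ and $A'=\{\pm(D_{I'}-x')\ge0\}$ have probabilities $q$ and
$p'=e^{-i'}$, with $1\le i'\le N/10$. Put
\[
Y:=\big(\PP(A\cap A')-2qp'\big)_+,\qquad
\chi:=\frac{\min(M,m')}{\max(M,m')},\qquad s:=|I\triangle I'| .
\]
Then $Y=0$ if $I\cap I'=\emptyset$. In all cases $Y\le\min(q,p')$, and
\begin{align}
Y&\le C\sqrt{qp'}\,\chi,\label{Ya}\\
Y&\le C\sqrt{qp'}\exp\big(-c\min(i',s/L(m',i'))\big).\label{Yb}
\end{align}
\end{lem}

\begin{proof}
Put $u:=|I\cap I'|$. We have $D_{I'}=D_I\xi+(1-D_I)\eta$, where $(\xi,\eta)$ is
independent of $D_I$, and $\xi$ and $\eta$ have the possibly degenerate laws
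$\mathrm{Beta}(u,M-u)$ and $\mathrm{Beta}(m'-u,N-M-m'+u)$. If $u=0$, then $1_A$ and
$\PP(A'\mid D_I)$ are monotone in $D_I$ in opposite directions, so that
$\PP(A\cap A')\le qp'$.

Conditioning on $D_I$ maps polynomials in $D_{I'}$ to polynomials in $D_I$ of no
larger degree. The same holds with $I$ and $I'$ exchanged, with variables
$\xi',\eta'$. The orthonormal polynomials $\varphi_l,\varphi'_l$ of the two laws
therefore satisfy $\EE(\varphi'_l(D_{I'})\mid D_I)=\rho_l\varphi_l(D_I)$, and
symmetrically. Comparing leading coefficients gives
$\rho_l^2=\EE(\xi-\eta)^l\,\EE(\xi'-\eta')^l$. If $f_l,f'_l$ denote the
coefficients of $1_A,1_{A'}$, then
\[
\PP(A\cap A')=\sum_{l\ge0}\rho_lf_lf'_l .
\]

Let $M_1\ge M_2$ be the numbers $M,m'$ in decreasing order, and let $(x)_l$ be the
rising factorial. We use the factor of $\rho_j^2$ that comes from conditioning on
the larger set, together with $|x-y|^j\le x^l+y^l$ for $x,y\in[0,1]$ and
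$j\ge l$. This gives
\begin{equation}\label{rho}
\sup_{j\ge l}\rho_j^2\le\frac{(u)_l}{(M_1)_l}+\frac{(M_2-u)_l}{(N-M_1)_l}.
\end{equation}
In particular $\rho_1^2\le2\chi$, and $|\rho_j|\le2\chi$ for $j\ge2$.

Write each $e_j$ as half a sum of two squared standard Gaussians. Then
$T_N^l\varphi_l(D_I)$ is a Gaussian polynomial of degree $2l$. Since $T_N$ is
independent of $D$ and $\|T_N^l\|_4\ge\|T_N^l\|_2$, Fact \ref{hyp} yields
$\|\varphi_l(D_I)\|_4\le3^l$. By H\"older's inequality, $|f_l|\le3^lq^{3/4}$, and
likewise $|f'_l|\le3^lp'^{3/4}$. Consequently
\[
\PP(A\cap A')\le qp'+9\sqrt{2\chi}\,(qp')^{3/4}+2\chi\sqrt{qp'}
\le2qp'+C\chi\sqrt{qp'},
\]
which is (\ref{Ya}).

Next take $l:=\lceil i'/20\rceil$. Then
$\sum_{j<l}f_j'^2\le9^lp'^{3/2}\le9p'e^{-i'/4}$, so that
\[
\PP(A\cap A')\le\sqrt{qp'}\Big(3e^{-i'/8}+\sup_{j\ge l}|\rho_j|\Big).
\]
As $M_1-u\ge s/2$ and $M_1\le m'+s$, the right side of (\ref{rho}) is at most
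$\exp\big(-ls/(2(m'+s+l))\big)+5^{-l}$. This proves (\ref{Yb}).
\end{proof}

Now let $a=(n,m,i)$ and $b=(n',m',i')$ be admissible, with $n\le n'$. Primes refer
to $b$. Put $p:=e^{-i}$, $p':=e^{-i'}$, $r:=n'-n$ and $N:=n'+1$. The ranks of
$U_1,\ldots,U_{n'}$ generate a $\sigma$-algebra $\mathcal R$ that is independent of
the $N$ elementary spacings of that sample. From now on, $V$ counts the points
$U_{n+1},\ldots,U_{n'}$ that fall inside the interval measured by $S_{n,m}$, and
$W$ counts those on its left. Both are $\mathcal R$-measurable, and
\[
S_{n,m}=D_I,\qquad I=k_{n,m}+W+\{1,\ldots,M\},\qquad M:=m+V .
\]
Also $S_{n',m'}=D_{I'}$ for a fixed interval $I'$. Hence
$\PP(A_b\mid\mathcal R)=p'$, while $q:=\PP(A_a\mid\mathcal R)$ is a function of $V$
with mean $p$.

Given the first $n$ points, $V$ has the law $\mathrm{Bin}(r,S_{n,m})$. By
(\ref{jensen}),
\begin{equation}\label{mgf}
\EE e^{\lambda V}\le\Big(1-\frac r{n+1}(e^\lambda-1)\Big)^{-m}
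\end{equation}
whenever the bracket is positive. The choice $e^\lambda=1+(n+1)/(2N)$ gives
$\EE\exp(0.4(n+1)M/N)\le3^m$, and therefore
\begin{equation}\label{Mmom}
\|M\|_{16}\le Cmn'/n,\qquad\PP(M>N/10)\le e^{-n/30}\le p .
\end{equation}

Given $V$, the law of $W$ is a mixture of the laws $\mathrm{Bin}(R,y)$, where
$R:=r-V$ and $y$ has the law $\mathrm{Beta}(k_{n,m},n+1-k_{n,m}-m)$. Both
parameters are of order $n$, so this law has a density bounded by $C\sqrt n$, and
$(y(1-y))^{-1/2}$ has a bounded mean. A binomial point probability is at most
$C(1+Ry(1-y))^{-1/2}$, and its integral in $y$ is $1/(1+R)$. Thus
\begin{equation}\label{anti}
\max_j\PP(W=j\mid V)\le C\min\Big(\frac1{\sqrt{1+R}},\frac{\sqrt n}{1+R}\Big).
\end{equation}

The next lemma expresses that an exceptional spacing lasts about $n/w$ steps.

\begin{lem}\label{time}
We have $\EE\sqrt q\le C\sqrt p\,e^{-cw\min(1,r/n)}$. For the sign $-$ and $r\ge n$,
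we also have $\EE(\sqrt q\,;M\ge m'/2)\le C\sqrt p\,e^{-c\min(i,m')}$.
\end{lem}

\begin{proof}
Write $x=x_a$ and $\theta=\theta_a$. For $G\in\mathcal R$, the Cauchy--Schwarz
inequality gives
\begin{equation}\label{CS}
\EE(\sqrt q\,;G)\le\sqrt p\,\min\big(\PP(G),\PP(G\mid A_a)\big)^{1/2}.
\end{equation}
Since $\mathcal R$ increases with $n'$, the quantity $\EE\sqrt q$ is nonincreasing
in $n'$. So we may assume $r\le n$ in the first claim. Put $z:=rm/(n+1)$, so that
$rx=\theta z$, and $G:=\{\pm(V-(1+\theta)z/2)\ge0\}$. By (\ref{mgf}),
\begin{equation}\label{mgf2}
\EE e^{\lambda V}\le e^{z(\lambda+C\lambda^2)},\qquad|\lambda|\le1/4,\quad r\le n .
\end{equation}
The law $\mathrm{Bin}(r,x)$ obeys the same bound with $\theta z$ in place of $z$.
Given $A_a$, the variable $\pm V$ is stochastically larger than
$\pm\mathrm{Bin}(r,x)$. By Chernoff's bound and (\ref{theta}), both $\PP(G)$ and
$\PP(G^c\mid A_a)$ are at most
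\[
\exp\big(-cz(\theta-1)^2/(1+\theta)\big)\le e^{-cwr/n}.
\]
The first claim follows from (\ref{CS}).

For the second claim, fix a small $\epsilon\le1/4$. If
$m\ge\epsilon\min(i,m')$, the first claim applies. Otherwise $M\ge m'/2$ implies
$V\ge m'/4$, and Chernoff's bound gives
\[
\PP\big(V\ge\max(m'/4,8rx)\mid A_a\big)\le e^{-m'/4}.
\]
If $8rx\ge m'/4$, then (\ref{mgf}) with $\lambda=-m/(8rx)\in[-1,0]$ gives
$\PP(V\le8rx)\le(16e\theta)^m$. Moreover
$p\ge\binom nmx^m(1-x)^n\ge(c\theta)^m$. So $\PP(V\le8rx)\le C^me^{-i}\le e^{-i/2}$
if $\epsilon$ is small. We conclude by (\ref{CS}).
\end{proof}

\begin{propo}\label{pair}
Put $h:=m/n$, $h':=m'/n'$, $\varrho:=\min(h/h',h'/h)$ and
\[
\varepsilon_{ab}=\varepsilon_{ba}:=\big(\PP(A_a\cap A_b)-3pp'\big)_+/\sqrt{pp'} .
\]
If $n\le n'\le2n$, then, with $K:=L'(1+m/m')$,
\begin{equation}\label{near}
\varepsilon_{ab}\le C\varrho^{3/4}\kappa_K(r)\,e^{-cX},\qquad
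X:=|i-i'|+\frac{wr}n+\min\Big(i',\frac{|m-m'|}{L'}\Big).
\end{equation}
If $n'\ge2n$, then
\begin{align}
\varepsilon_{ab}&\le C\sqrt{nhh'}\,\varrho^{1/4}e^{-c(w+w'+|i-i'|)},\label{far1}\\
\varepsilon_{ab}&\le C(\varrho n/n')^{1/6}e^{-c(w+w'+|i-i'|)}
\qquad\text{provided that }m\ge2.\label{far2}
\end{align}
\end{propo}

\begin{proof}
On $\{M\le N/10\}$, apply Lemma \ref{same} conditionally on $\mathcal R$. This
defines $Y$ as a function of $(V,W)$. Set $Y:=0$ elsewhere. By (\ref{Mmom}),
$\PP(A_b,\,M>N/10)\le pp'$, and so $\varepsilon_{ab}\sqrt{pp'}\le\EE Y$. Given $V$,
the intervals $I$ and $I'$ meet for fewer than $M+m'$ values of $W$, and $Y$
vanishes for all other values.

\emph{Proof of (\ref{near}).} Take the geometric mean of the bounds
$\min(q,p')$, (\ref{Ya}) and (\ref{Yb}), with weights $1/8$, $3/4$ and $1/8$. Let
$j$ be the difference between the left ends of $I$ and $I'$. If the intervals
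meet, then $s\ge\max(|j|,|M-m'|)$. Since $m'\le2i'L'$, summation over these
values of $j$ gives
\[
\sum_je^{-c\min(i',|j|/L')}\le CL'+(M+m')e^{-ci'}\le CL'(1+M/m')\le CKM/m .
\]
We use the first bound in (\ref{anti}) and the inequality
$\chi\le2\varrho M/m$. For any small enough $c_1>0$, we obtain
\begin{multline*}
\EE(Y\mid V)\le C\varrho^{3/4}\kappa_K(r)\,p'^{7/16}\cdot
\min(q,p')^{1/8}\cdot q^{3/8}\cdot(\sqrt q)^{1/8}\\
\cdot\Big(\frac Mm\Big)^2\cdot\Big(\frac{1+r}{1+R}\Big)^{1/2}\cdot
e^{-c_1\min(i',|M-m'|/L')}.
\end{multline*}
Apply H\"older's inequality to the six random factors, with exponent $8/3$ for
$q^{3/8}$ and $8$ for the others. By Lemma \ref{time}, the first three factors
and $p'^{7/16}$ contribute at most $C\sqrt{pp'}\,e^{-c(|i-i'|+wr/n)}$. The fourth
contributes a constant by (\ref{Mmom}). So does the fifth, because (\ref{mgf})
with $\lambda=1/4$ gives $\PP(V>r/2)\le e^{-r/10}$.

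For the last factor, note that $|M-m'|\ge|m-m'|$ if $m\ge m'$. If $m<m'$, then
$|M-m'|\ge|m-m'|-V$ and $m/L'\le2(w+|i-i'|)$, so (\ref{mgf2}) gives
\[
\|e^{c_1V/L'}\|_8\le\exp\big(Cc_1(wr/n+|i-i'|)\big).
\]
Taking $c_1$ small proves (\ref{near}).

\emph{Proof of (\ref{far1}).} Let $Y^*$ be the maximum of $Y$ over the values of
$W$, for given $V$. We claim that
\begin{equation}\label{Ystar}
\EE Y^*\le C\sqrt{pp'}\,e^{-c(w+w'+|i-i'|)}.
\end{equation}
From $Y^*\le\min(q,p')$ and Lemma \ref{time}, the ratio $\EE Y^*/\sqrt{pp'}$ is at
most $e^{-|i-i'|/2}$ and at most $Ce^{-cw}$. For the sign $+$ this is enough, as
$w'\le w+|i-i'|$. For the sign $-$, use (\ref{Yb}) on $\{M<m'/2\}$, where
$s\ge m'/2$, and the second part of Lemma \ref{time} on the complement. The ratio
is then at most $Ce^{-c\min(i,i',m')}$, and $\min(i,i',m')\ge w'-|i-i'|$. This
proves (\ref{Ystar}).

On $\{M\le N/10\}$ we have $R\ge n'/3$. By (\ref{anti}) and (\ref{Ya}),
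\begin{align*}
\EE(Y\mid V)&\le\frac{C\sqrt n}{n'}(M+m')Y^*\\
&\le\frac{C\sqrt n}{n'}(Y^*)^{1/4}(qp')^{3/8}
\min\big(M^{3/4}m'^{1/4},M^{1/4}m'^{3/4}\big).
\end{align*}
By (\ref{Mmom}), the last minimum has $L^{8/3}$ norm at most
$Cn'\sqrt{hh'}\varrho^{1/4}$. H\"older's inequality and (\ref{Ystar}) give
(\ref{far1}).

\emph{Proof of (\ref{far2}).} We have $\EE M\le Chn'$ and, as $m\ge2$,
$\EE(1/M)\le\EE(1/(rS_{n,m}))\le C/(hn')$. Thus
$\EE\chi^2\le\EE\chi\le C\varrho$, and (\ref{Ya}) gives
$\varepsilon_{ab}\le C\sqrt\varrho$. Fact \ref{hoef} gives
$\varepsilon_{ab}\le\sqrt{n/n'}$. Take the geometric mean of these two bounds and
of the one provided by (\ref{Ystar}).
\end{proof}

\subsection{The lower bound}\label{lower}

We may assume that $\BB$ is finite and nonempty. Sort the blocks into eight
classes, according to the parities of the exponents of $\bar n$ and $\bar m$, and
to whether $\bar m\le\sqrt{\bar n}$. Keeping only one class divides
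$\Sigma:=\Sigma(\BB)$ by at most $8$.

In each cell, keep one triple of $\BB$ for each sample size that occurs, and give
these triples the weights $\nu_a$ of Lemma \ref{cap}. Then, for every cell
$\Gamma$ and every integer $n$,
\begin{equation}\label{pot}
\sum_{b\in\Gamma}\nu_b\,\kappa_L(n-n_b)\le2,
\end{equation}
where $n_b$ is the sample size of $b$. A block $Q$ has at most $w^2$ cells, and
$1/L\le w/\bar m$. So (\ref{capint}) gives
\begin{equation}\label{mass}
\nu(Q)\le w^3\big(1+\sqrt{\bar n}/\bar m\big).
\end{equation}
For two blocks of positive mass, put
\[
T(Q,Q'):=\frac1{\sqrt{\nu(Q)\nu(Q')}}\sum_{a\in Q,\ b\in Q'}\nu_a\nu_b\,\varepsilon_{ab}.
\]

\begin{lem}\label{schur}
$T(Q,Q')\le C\exp\big(-c\big[|i-i'|+|\log(\bar n/\bar n')|+|\log(\bar m/\bar m')|\big]\big)$.
\end{lem}

\begin{proof}
In the first two cases we use the inequality
\begin{equation}\label{rows}
T(Q,Q')^2\le\Big(\max_{a\in Q}\sum_{b\in Q'}\nu_b\varepsilon_{ab}\Big)
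\Big(\max_{b\in Q'}\sum_{a\in Q}\nu_a\varepsilon_{ab}\Big),
\end{equation}
after putting (\ref{near}) in a form that does not depend on which of $n,n'$ is
the larger.

\emph{Case 1: $\bar n=\bar n'$ and $\bar m=\bar m'$.} Here $|w-w'|$ and $|v-v'|$ are
at most $|i-i'|$, and $L,L'$ agree up to a factor $1+|i-i'|$. Also
$|m-m'|/L'\le i'$. So (\ref{near}) yields, in either order of $n$ and $n'$,
\[
\varepsilon_{ab}\le Ce^{-c|i-i'|}\kappa_{L'}(n-n')
\exp\Big(-c\frac{w'|n-n'|}{\bar n}-c\frac{|m-m'|}{L'}\Big).
\]
The last factor decays geometrically over the cells of $Q'$. By (\ref{pot}), the
first factor of (\ref{rows}) is at most $Ce^{-c|i-i'|}$. By symmetry, so is the
second.

\emph{Case 2: $\bar n=\bar n'$ and $\bar m\neq\bar m'$.} Now
$|m-m'|\ge\max(m,m')/2$, so the last term of $X$ is at least
$c(\max(v,v')-|i-i'|)$. For both signs, $w'r/n\le wr/n+|i-i'|+v'$. Hence
\[
X\ge c\big(|i-i'|+v+v'+(w+w')|n-n'|/\bar n\big).
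\]
Put $K_0:=\bar m+\bar m'$. As $K\le2K_0$, the kernel $\kappa_K$ is bounded both by
$2(K_0/L)\kappa_L$ and by $2(K_0/L')\kappa_{L'}$. Each interval of sample sizes
carries $v'$ cells of $Q'$. By (\ref{pot}), the first factor of (\ref{rows}) is
therefore at most
\[
C\varrho^{3/4}e^{-c(|i-i'|+v')}\,v'K_0/L'\le C\varrho^{3/4}e^{-c|i-i'|}K_0/\bar m' .
\]
The second factor obeys the same bound with $\bar m$ in place of $\bar m'$. Since
$K_0/\sqrt{\bar m\bar m'}\asymp\varrho^{-1/2}$, we get
$T(Q,Q')\le C\varrho^{1/4}e^{-c|i-i'|}$.

\emph{Case 3: $\bar n<\bar n'$.} Then $n'>2n$, and we use
$T(Q,Q')\le\sqrt{\nu(Q)\nu(Q')}\max\varepsilon_{ab}$. If the class satisfies
$\bar m\le\sqrt{\bar n}$, then (\ref{mass}) gives $\nu(Q)\le Cw^3/(h\sqrt n)$, and
likewise for $Q'$. By (\ref{far1}),
$T(Q,Q')\le C(\varrho n/n')^{1/4}e^{-c|i-i'|}$. Otherwise $\nu(Q)\le2w^3$,
$\nu(Q')\le2w'^3$ and $m\ge2$. By (\ref{far2}),
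$T(Q,Q')\le C(\varrho n/n')^{1/6}e^{-c|i-i'|}$. Either bound implies the claim.
\end{proof}

Let $J:=\sum_a\nu_a1_{A_a}$ and $\Sigma_Q:=e^{-i}\nu(Q)$. Then
$\EE J=\sum_Q\Sigma_Q=\Sigma$. By Lemma \ref{schur}, the symmetric matrix $T$ has
bounded row sums, so that
\[
\EE J^2\le3\Sigma^2+\sum_{Q,Q'}T(Q,Q')\sqrt{\Sigma_Q\Sigma_{Q'}}\le3\Sigma^2+C\Sigma .
\]
Hence $\PP(J>0)\ge(\EE J)^2/\EE J^2\ge c\min(1,\Sigma)$, and Theorem \ref{T1} is
proved.\qed

\section{Proof of Theorem \ref{T2}}\label{p2}

By the Hewitt--Savage law, the probability under study is $0$ or $1$. Suppose
first that, for some $i$, infinitely many pairs satisfy $p_{n,m}\ge e^{-i}$. Then
$\Sigma(\BB)=\infty$, and the probability is at least $e^{-i}$, hence equal to $1$.
We now exclude this case, so that only finitely many triples of $\BB$ have
$i\le i_0$.

Suppose that $\Sigma(\BB)=\infty$, and fix $n_0$. The sum of $e^{-i}$ over the
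triples with $i>4\log n$ or $n<n_0$ is finite. By Lemma \ref{cap}, $\Sigma$ remains
infinite when $\BB$ is restricted to its admissible triples with $n\ge n_0$. For
these triples $A_a\subset A_{n,m}$. By Theorem \ref{T1}, some $A_{n,m}$ with
$n\ge n_0$ occurs with probability at least $c$. Let $n_0\to\infty$.

Suppose that $\Sigma(\BB)<\infty$. The pairs with $p_{n,m}<n^{-3}$ are dealt with
by the Borel--Cantelli lemma. To each other pair, attach the triple $a$ with
$i=\lfloor\log(1/p_{n,m})\rfloor$. After finitely many are discarded, these triples
form an admissible set $\BB'$. We have $A_{n,m}\subset A_a$ and
$(n,m,i+1)\in\BB$. In the $(n,m)$-plane, a cell of level $i+1$ meets at most four
cells of level $i$, and its parameter $L$ is no larger. So Lemma \ref{cap} gives
$\Sigma(\BB')\le4e\,\Sigma(\BB)<\infty$. As cells are bounded,
$\Sigma(\BB'\cap\{n\ge n_0\})\to0$ when $n_0\to\infty$. The upper bound of Theorem
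\ref{T1} completes the proof.\qed

\section{Proofs of Theorem \ref{T3} and Corollary \ref{C}}\label{p3}

In this section, constants may also depend on the given sequences.

\subsection{Proof of Theorem \ref{T3}}

Set $p_{n,m}:=0$ outside the range, and let $\BB$ be as in Theorem \ref{T2}. Give
each triple of $\BB$ the weight
\[
\omega(n,m,i):=\frac{e^{-i}}{\min(L,\Delta_n)}\Big(\frac wn+\frac{\sqrt w}{L\sqrt n}\Big).
\]
We have $\omega(n,m,i+j)\le(1+j)^3e^{-j}\omega(n,m,i)$. So (\ref{series}) converges
if and only if $\sum_\BB\omega<\infty$. The triples with $i>4\log n$ contribute a
finite amount to this sum and to $\Sigma(\BB)$. Hence we need only consider cells
whose length $\tau:=\bar n/w$ is at least $2$.

Let $E$ be the set of sample sizes of $\BB$ in such a cell. Each $n\in E$ comes
with at most $2\min(L,\Delta_n)$ orders $m$. By (\ref{capint}), the weight of the
cell is at most
\[
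Ce^{-i}\frac{|E|}\tau\Big(1+\frac{\sqrt\tau}L\Big)\le Ce^{-i}\Cp_L(E).
\]
So the divergence of (\ref{series}) implies $\Sigma(\BB)=\infty$, which proves the
first assertion.

For the second, let the cell contain $(n,m,i)\in\BB$ with $n$ large, and let $n'$
be any sample size in its interval. Regularity of the range gives
\[
\fm_{n'}\le\min(2m,m+3L),\qquad m_{n'}\ge\max(m/2,m-3L).
\]
So $[\fm_{n'},m_{n'}]$ contains at least $c\min(L,\Delta_{n'})$ integers $m'$ with
$|m'-m|\le4L$ and $m'/m\in[1/4,4]$. By the assumption on the $p_{n,m}$, there is a
fixed integer $j_0$ such that all the triples $(n',m',i+j_0)$ belong to $\BB$.
Their total weight is at least
$ce^{-i}(1+\sqrt\tau/L)\ge ce^{-i}\Cp_L(E)$. Each triple arises in this way from
a bounded number of cells. The convergence of (\ref{series}) therefore implies
$\Sigma(\BB)<\infty$.\qed

\subsection{Proof of Corollary \ref{C}}

\emph{Assertion 1.} For $y=\frac12\log n+b\log_2n$ we have
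$\PP(nS_{n,m}\ge y)\asymp n^{-1/2}(\log n)^{m-1-b}$, $w\asymp\log n$ and
$L\asymp1$. The general term of (\ref{series}) is of order
$n^{-1}(\log n)^{m-1/2-b}$, which is summable exactly when $b>m+1/2$. For small
spacings, $\PP(nS_{n,m}\le y_n)\asymp y_n^m$ and $w\asymp L\asymp1$.

\emph{Assertion 2.} Expanding $\Psi$ in (\ref{tails}) gives, for
$1\le\phi\le\sqrt m/4$,
\begin{equation}\label{moderate}
\PP(\pm Z_{n,m}\ge\phi)=\phi^{-1}\exp\big(-\phi^2/2+O(1+\phi^3/\sqrt m)\big).
\end{equation}
Our assumptions imply $\phi_n^2=O(\log n)$. Hence
$p_{n,m}\asymp\phi_n^{-1}e^{-\phi_n^2/2}$, $w\asymp\phi_n^2$ and
$L\asymp m/\phi_n^2$. It remains to insert in (\ref{series}) the estimates
\[
\sum_m\frac1{\min(L,\Delta_n)}\asymp1+\phi_n^2\Lambda_n,\qquad
\sum_m\frac1{m\min(L,\Delta_n)}\asymp\frac{1+\phi_n^2\min(1,\Lambda_n)}{n\fh_n}.
\]

\emph{Assertion 3.} Take $\epsilon\ge0$ and
$p_{n,m}=e^{-(1+\epsilon)\lambda_{n,m}}$, which satisfies the assumption of Theorem
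\ref{T3}. Since $\lambda_{n,m}=O(\log n)=o(m)$, (\ref{moderate}) shows that the
corresponding threshold for $\pm Z_{n,m}$ is equivalent to
$\sqrt{2(1+\epsilon)\lambda_{n,m}}$, uniformly in $m$. Up to a factor between $c$ and
$C\lambda_{n,m}^{5/2}$, the general term of (\ref{series}) is
\[
\frac{e^{-\epsilon\lambda_{n,m}}}{n(\log n)(1+\Lambda_n)}\Big(\frac1m+\frac1{\Delta_n}\Big).
\]
Now $\sum_m(1/m+1/\Delta_n)\asymp1+\Lambda_n$ and $\lambda_{n,m}\ge\log_2n$. So the
series diverges for $\epsilon=0$ and converges for $\epsilon>0$.

\emph{Assertion 4.} Fix $b>0$ and apply Theorem \ref{T2} to the events
$\{nS_{n,1}\ge b\log n\}$, $n\in E$, whose probabilities are of order $n^{-b}$. Here
$L=1$, and a block of level $i$ has $i$ cells. Put $E_j:=E\cap[2^j,2^{j+1})$. By
Lemma \ref{cap}, the blocks with $\bar n=2^j$ contribute between
$c2^{-bj}\Cp_1(E_j)$ and $Cj2^{-bj}\Cp_1(E_j)$ to $\Sigma(\BB)$, for large $j$. The
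assertion follows.

\emph{Assertion 5.} Sufficiency follows from (\ref{tails}) and the Borel--Cantelli
lemma. Conversely, suppose that $m_N\le b\log N$ for infinitely many $N$. If
$\epsilon$ is small, (\ref{tails}) gives
$\PP(nS_{n,m_n}\ge(1+\epsilon)m_n)\ge N^{-1/4}$ for all large such $N$ and
$N/2\le n\le N$. These values of $n$ contribute at least $cN^{1/4}/\log N$ to
(\ref{series}), which therefore diverges.\qed

\end{document}
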